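# Optimal control of differential-algebraic equations with perturbed coefficients: sharp Hölder exponents

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how the linear-quadratic optimal control problem for a regular, stabilizable differential-algebraic system (DAE) reacts to arbitrary perturbations of size $\varepsilon$ in its coefficients. The cost is assumed to be positive on every nonzero solution. We introduce the *defect index* $\kappa$, which is read off from the Kalman-like matrix of the DAE.

Without constraints there is a dichotomy. If the weight is positive definite on $\ker E\times\mathbb R^m$, the convex conjugate of the optimal value function changes by $O(\varepsilon^{1/\kappa})$. Otherwise it is unbounded on every neighbourhood of the DAE. In the first case, closed convex control-state constraints with the origin in their interior give the bound $O(\varepsilon^{1/(\kappa+1)})$ on bounded sets. For bounded constraints, this bound also holds for the Hausdorff distance of the feasible sets and of all sublevel sets.

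The estimates are uniform in the horizon $T\in[\tau,\infty]$, $\tau>0$. The first exponent is attained for every such DAE. The second is attained, for a suitable polytope, whenever the input index is positive.

**Keywords:** differential-algebraic equation, optimal control, consistent initial values, singular perturbation, Hölder stability

## 1 Introduction

Our object is the linear control system

$$\boxed{\tfrac{\mathrm d}{\mathrm dt}Ex(t)=Ax(t)+Bu(t),\qquad (Ex)(0)=x^0}\tag{DAE}$$

with $n$ states, $m\ge1$ inputs and a regular pencil $sE-A$. We take it in quasi-Weierstraß form

$$E=\begin{bmatrix}I_{n_J}&0\\0&N\end{bmatrix},\qquad A=\begin{bmatrix}J&0\\0&I_{n_N}\end{bmatrix},\qquad B=\begin{bmatrix}B_J\\B_N\end{bmatrix},$$

where $N$ is nilpotent and $n_N\ge1$. Write $z=(x,u)$, $\mathcal E=[E,0]$ and $\mathcal A=[A,B]$. A *solution* on $[0,T)$, $T\in(0,\infty]$, is a square-integrable function $z$ such that $y:=\mathcal Ez$ is locally absolutely continuous and $\dot y=\mathcal Az$ almost everywhere.

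Let $S=S^\top$, and let $Z\subseteq\mathbb R^{n+m}$ be closed and convex with $0\in\operatorname{int}Z$. A solution is *admissible* if $z(t)\in Z$ almost everywhere. The optimal value function is

$$\boxed{V_T(x^0)=\inf\Bigl\{J_T(z):=\int_0^Tz(t)^\top Sz(t)\,\mathrm dt\ \Bigm|\ z\text{ admissible},\ y(0)=x^0\Bigr\},}\tag{OCP}$$

with $\inf\emptyset=\infty$.

Ilchmann, Leben, Witschel and Worthmann [1] solve (OCP) for $m=1$ and $Z=\mathbb R^{n+1}$. Their tools are the *input index* $\omega$, which is the largest $i$ with $N^iB_N\ne0$ (and $0$ if $NB_N=0$), and the *Kalman-like matrix*

$$K=[NB_N,\dots,N^\omega B_N].$$

The consistent initial values form the space $\mathcal X=\mathbb R^{n_J}\times\operatorname{im}K$. The authors propose sublevel sets of $V_\infty$ as terminal sets for model predictive control, and they point out that the quasi-Weierstraß form is numerically delicate. Indeed, $\omega$, $\dim\mathcal X$ and the size of their Riccati equation can all jump under arbitrarily small changes of the data. We ask whether the solution of (OCP) is equally fragile.

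An *$\varepsilon$-perturbation* is any triple with $\|[\tilde E,\tilde A,\tilde B]-[E,A,B]\|\le\varepsilon$. Its objects carry a tilde, and its initial condition is $(\tilde Ex)(0)=x^0$. We call (DAE) itself the *nominal* system. Since $\mathcal X$ moves, $\tilde V_T(x^0)$ need not converge for fixed $x^0$. We therefore compare sublevel sets and the convex conjugates

$$V_T^*(p)=\sup_{x^0}\bigl(p^\top x^0-V_T(x^0)\bigr).$$

The answer is governed by the *defect index*

$$\kappa:=\min\{k\ge1\mid \operatorname{im}N^k\subseteq\operatorname{im}K\}.\tag{1}$$

Under hypotheses (H1)–(H3) of Section 3, the optimal Hölder exponent is $1/\kappa$ without constraints. With constraints it is at least $1/(\kappa+1)$, and this cannot be improved if $\omega\ge1$. The perturbation may create fast modes which are unstable, undamped or uncontrollable.

Earlier work falls into three groups.

The first treats (OCP) for fixed coefficients. Besides [1], see Petreczky and Zhuk [2], who represent the solutions of a general DAE as outputs of an ordinary differential equation, and Reis and Voigt [3].

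The second, which is the closest, is singular perturbation theory [4]. Its descriptor versions are due to Wang, Shi and Zhang [5], Kurina and Ovezov [6] and Fridman [7]. Constrained problems and reachable sets were studied by Dontchev and Veliov [8]. These works follow structured families of perturbations and impose conditions on the fast subsystem.

The third concerns continuity of related objects: linear-quadratic costs as functions of the weights [9], behaviours [10], and solutions of matrix equations, for which fractional rates are known [11]. Eigenvalues at infinity move at a fractional rate determined by the nilpotency index of $N$; see Blazhko and Wojtylak [12] for recent bounds.

We know of no earlier estimate for optimal values or feasible sets that holds on a whole neighbourhood of a DAE of arbitrary index. The relevant number $\kappa$ can be much smaller than the nilpotency index.

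Section 2 shows how solutions are carried from one system to a nearby one. Section 3 treats the unconstrained problem and Section 4 the constrained one. Appendix A lists classical tools, and Appendix B contains the proofs.

**Notation.** We write $\partial=\mathrm d/\mathrm dt$, $\|\cdot\|_q$ for the $L^q$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ product and $d_H$ for the Hausdorff distance. The positive constants $c,C$ may change from line to line. They, and the meaning of "small $\varepsilon$", depend only on the nominal system, $S$, $Z$ and the numbers $\tau,R$ fixed in the statements. They never depend on $T$ or on the perturbation.

## 2 Differential-algebraic systems

Throughout the paper we assume:

**(H1)** The pair $(J,B_J)$ is stabilizable.

The first proposition separates the part of the DAE which carries solutions from the part which only a perturbation can excite.

**Proposition 1.** *After constant invertible transformations of the equations and of $z$, the system (DAE) reads*

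$$\dot\xi=H\xi+Gv,\qquad \tfrac{\mathrm d}{\mathrm dt}M\zeta=\zeta,\qquad z=(\xi,\zeta,v),\tag{2}$$

*where $H$ is Hurwitz and $M^\kappa=0\ne M^{\kappa-1}$. Every solution has $\zeta=0$. If we split $y=(y_s,y_f)$ according to the two equations, then $\mathcal X=\{y_f=0\}$. If $B_N\neq0$, some vector $(0,0,v_1)$ has a nonzero $x$-part in the original coordinates.*

The proof is in Appendix B. The number $\kappa$ is at most the nilpotency index of $N$. It equals $1$ exactly when $\mathcal X=\operatorname{im}E$, that is, when the DAE is impulse controllable [13].

Next, a solution of one system can be corrected to a solution of a neighbouring system, provided it varies slowly on the time scale $\varepsilon^{1/\kappa}$.

**Proposition 2.** *Let $\Sigma_1,\Sigma_2$ be $\varepsilon$-perturbations with $\varepsilon$ small, and let $T\in(0,\infty]$. There is a linear map $z\mapsto z^\sharp$ which sends each solution of $\Sigma_1$ with all derivatives in $L^2$ to a solution of $\Sigma_2$, such that*

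$$\|z^\sharp-z\|_q\le C\varepsilon h^{-\kappa}\sum_{j=0}^nh^j\|z^{(j)}\|_q\tag{3}$$

*for $q\in\{2,\infty\}$ and all $h\in(0,1]$ with $\varepsilon h^{-\kappa}\le c$.*

**Example 1.** The running example of [1] is

$$\dot x_2=x_1,\qquad \dot x_3=x_2+u,\qquad 0=x_3 .$$

Here $N$ is a Jordan block of size $3$, $B_N=e_2$ and $K=e_1$. Hence $\omega=1$ and $\kappa=2$.

Multiplying the equations by $I+\varepsilon e_2e_1^\top$ leaves the solutions unchanged, but turns $\mathcal X$ into $\operatorname{span}(e_1+\varepsilon e_2)$. Thus $\tilde V_T(e_1)=\infty$, although $e_1$ is consistent for the nominal system. ⋄

## 3 Optimal control

We use two hypotheses on the cost.

**(H2)** $J_T(z)>0$ for every $T\in(0,\infty)$ and every nonzero solution $z$ of (DAE) on $[0,T)$.

**(H3)** $z^\top Sz>0$ for every nonzero $z\in\ker\mathcal E=\ker E\times\mathbb R^m$.

All three hypotheses concern only the nominal system, and $S$ may be indefinite.

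Assumptions (A1)–(A5) of [1] imply (H1) and (H2). In the notation used there, (A1) and (A5) give $\ker\hat S=\ker\hat Q\times\{0\}$. Zero cost thus forces $\hat u=0$ and $\hat Q\hat x=0$, and then $\hat x=0$ by (A4). In that setting, without constraints,

$$V_T^*(p)=\tfrac14\,p^\top FP(T)^{-1}F^\top p,$$

where $F=\operatorname{diag}(I,-K)$ and $P$ solves the Riccati equation of [1]. Assumption (A3) of [1] is the inequality in (H3) for one particular vector of $\ker\mathcal E$.

**Lemma 3.** *Assume (H2) and (H3), and let $\tau>0$. For small $\varepsilon$ and all $T\in[\tau,\infty]$, every solution of every $\varepsilon$-perturbation satisfies $J_T(z)\ge c\|z\|_2^2$.*

In particular, $\tilde V_T$ is convex and nonnegative. Its conjugate has a direct meaning. Replace the initial condition in (OCP) by the penalty $R|y(0)-x^0|$. By convex duality [14], the resulting optimal value is $\max_{|p|\le R}(p^\top x^0-V_T^*(p))$. A bound on $|\tilde V_T^*-V_T^*|$ for $|p|\le R$ therefore bounds the change of this value, uniformly in $x^0$.

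**Theorem 4.** *Assume (H1) and (H2), and let $Z=\mathbb R^{n+m}$.*

*(i) Suppose that (H3) holds, and let $\tau>0$. For small $\varepsilon$, every $\varepsilon$-perturbation, all $T\in[\tau,\infty]$ and all $p$,*

$$-C\varepsilon|p|^2\le\tilde V_T^*(p)-V_T^*(p)\le C\varepsilon^{1/\kappa}|p|^2 .$$

*(ii) Suppose that (H3) fails. Then there is a vector $p$ such that, for every $T$ and every $\varepsilon>0$, the supremum of $\tilde V_T^*(p)$ over all $\varepsilon$-perturbations is $+\infty$.*

The exponent in (i) is exact for each individual system.

**Proposition 5.** *Assume (H1) and (H2), and let $Z$ be any closed convex set with $0\in\operatorname{int}Z$. There is $p\perp\mathcal X$ such that, for every small $\varepsilon$, some rank-one $\varepsilon$-perturbation of $E$ alone gives*

$$\tilde V_T^*(p)\ge c\,\varepsilon^{1/\kappa},\qquad V_T^*(p)=0\qquad\text{for all }T\in(0,\infty].$$

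On the infinite horizon, the fractional loss can be avoided by a penalty matched to the accuracy of the data.

**Corollary 6.** *Assume (H1)–(H3) and $Z=\mathbb R^{n+m}$. For small $\varepsilon$, every $\varepsilon$-perturbation and all $x^0\in\mathcal X$,*

$$\Bigl|\inf_z\bigl\{J_\infty(z)+\varepsilon^{-1}|(\tilde Ex)(0)-x^0|^2\bigr\}-V_\infty(x^0)\Bigr|\le C\varepsilon|x^0|^2,$$

*where $z$ ranges over the solutions of the perturbed system.*

**Example 2.** For the system of Example 1, the stage costs $|x|^2+u^2$ and $x_1^2+2x_2^2+x_3^2$ agree on all solutions. They lead to the same augmented problem in [1], and both satisfy (A1)–(A5).

The first satisfies (H3), so $V_T^*$ is Hölder continuous at this system with exact exponent $1/2$. The second violates (H3), so $\tilde V_T^*$ is unbounded near it. Robustness thus cannot be decided from the augmented problem alone. ⋄

## 4 Mixed control-state constraints

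Constraints cost one more order, even for index one.

**Example 3.** Consider

$$\dot x_1=-x_1,\qquad 0=x_2+u,\qquad 0=x_3,\qquad Z=[-2,2]^4\cap\{x_1+x_3\le1\}.$$

Here $\kappa=1$, and every feasible initial value has $x_1^0\le1$. Replace the last equation by $\varepsilon\dot x_2=x_3$, and put $h=\sqrt\varepsilon$ and

$$x_1(t)=(1+h)e^{-t},\qquad x_2(t)=-u(t)=\max\{1-t/h,0\}.$$

Then $x_3=-h$ on $[0,h)$ and $x_3=0$ afterwards, so this solution is admissible for $\varepsilon\le1$. The feasible set has moved by at least $\sqrt\varepsilon$. ⋄

Our main result shows that nothing worse can happen.

**Theorem 7.** *Assume (H1)–(H3). Let $Z$ be closed and convex with $0\in\operatorname{int}Z$, and let $\tau,R>0$. For small $\varepsilon$, every $\varepsilon$-perturbation and all $T\in[\tau,\infty]$, the following hold.*

*(i) $|\tilde V_T^*(p)-V_T^*(p)|\le C\varepsilon^{1/(\kappa+1)}$ for all $|p|\le R$.*

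*(ii) If $Z$ is bounded, then*

$$d_H\bigl(\{\tilde V_T<\rho\},\{V_T<\rho\}\bigr)\le C\varepsilon^{1/(\kappa+1)}\qquad\text{for all }\rho\in(0,\infty].$$

For $\rho=\infty$, part (ii) compares the sets of feasible initial values. These sets may have different dimensions.

**Theorem 8.** *Assume (H1)–(H3), $B_N\ne0$ and $\mathcal X\ne\{0\}$; the last two conditions hold if $\omega\ge1$. There are a compact polytope $Z$ with $0\in\operatorname{int}Z$, a vector $p$ and a number $\rho_0$ with the following property. For every small $\varepsilon$, some rank-one $\varepsilon$-perturbation of $E$ alone gives*

$$\tilde V_\infty^*(p)-V_\infty^*(p)\ge c\,\varepsilon^{1/(\kappa+1)},\qquad d_H\bigl(\{\tilde V_T<\rho\},\{V_T<\rho\}\bigr)\ge c\,\varepsilon^{1/(\kappa+1)}$$

*for all $T\in(0,\infty]$ and $\rho\in[\rho_0,\infty]$.*

For the system of Example 1, the worst-case exponent under constraints is therefore $1/3$.

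Theorem 7 rests on averaging a solution over windows of length $h$ and then correcting it. Averaging preserves convex constraints and moves the initial value of a bounded solution by $O(h)$. The correction costs $O(\varepsilon h^{-\kappa})$. The next proposition records what happens when the two errors are balanced.

**Proposition 9.** *Assume (H1)–(H3). Let $T\in[\tau,\infty]$, let $\varepsilon$ be small and put $h=\varepsilon^{1/(\kappa+1)}$. Let one of $\Sigma_1,\Sigma_2$ be the nominal system and the other an $\varepsilon$-perturbation. There are linear maps $z\mapsto z^\circ$ and $z\mapsto z^\sharp$ on the solutions of $\Sigma_1$ on $[0,T)$ such that $z^\sharp$ solves $\Sigma_2$ on $[0,T)$ and, with $y=\mathcal E_1z$ and $y^\sharp=\mathcal E_2z^\sharp$:*

*(a) if $z$ takes its values in a closed convex set, then so does $z^\circ$;*

*(b) $\|z^\sharp-z^\circ\|_\infty\le C\min\{h\|z\|_\infty,\ h^{1/2}\|z\|_2\}$;*

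*(c) $|y^\sharp(0)-y(0)|\le Ch\|z\|_\infty$;*

*(d) $J_T(z^\sharp)+ch^{-1}|y^\sharp(0)-y(0)|^2\le(1+Ch)J_T(z)$.*

## 5 Conclusions and Outlook

Under (H1)–(H3), the conjugate optimal value function is stable although the input index and the space of consistent initial values are not. For bounded constraints, so are the feasible sets and the sublevel sets. The rates are determined by how far the image of the Kalman-like matrix falls short of $\operatorname{im}N$.

Two questions are not settled here. For a given constraint set, Proposition 5 and Theorem 7 place the exponent between $1/(\kappa+1)$ and $1/\kappa$, but we do not determine it for each $Z$. Also, our results compare optimal control problems. They do not assert that a feedback designed for the nominal system stabilizes the perturbed one.

## Appendix A: Classical tools

**Kronecker form** [15]. A real $n\times(n+m)$ pencil of rank $n$ over $\mathbb R(s)$ is strictly equivalent to a block diagonal pencil. The blocks are $sI-H_0$, $sM-I$ with $M$ nilpotent, and $m$ blocks $s[I_k,0]-[0,I_k]$ with $k\ge0$.

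**Finsler's lemma.** Under (H3), the matrix $S+\gamma\mathcal E^\top\mathcal E$ is positive definite for some $\gamma>0$. Hence, for small $\varepsilon$,

$$S+\gamma\tilde{\mathcal E}^\top\tilde{\mathcal E}\succeq cI.\tag{A.1}$$

**Decoupling** (cf. [16]). Let $M$ be nilpotent. Every pencil within $O(\varepsilon)$ of $\operatorname{diag}(sI-H,sM-I)$ can be written as

$$U\operatorname{diag}(sI-\tilde H,s\tilde M-I)\,W,\qquad U-I,\ W-I,\ \tilde H-H,\ \tilde M-M=O(\varepsilon).\tag{A.2}$$

This follows from the implicit function theorem, because the derivative of the product with respect to $(U,W,\tilde H,\tilde M)$ is onto. For the diagonal blocks this is clear. For the off-diagonal blocks it amounts to the injectivity of $X\mapsto X-HXM$ and $X\mapsto X-MXH$, which holds by nilpotency.

**Sobolev estimates.** For $T\ge\tau$ and $q\in\{2,\infty\}$ we have $\|g\|_\infty\le C(\|g\|_q+\|\dot g\|_q)$. If $z_1,z_2$ solve two $\varepsilon$-perturbations and $y_i=\mathcal E_iz_i$, this gives

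$$\|y_1\|_\infty\le C\|z_1\|_q,\qquad \|y_1-y_2\|_\infty\le C\bigl(\|z_1-z_2\|_q+\varepsilon\|z_1\|_q\bigr).\tag{A.3}$$

**Averaging.** Fix a probability density $\phi\in C_c^\infty(0,1)$ and put

$$\bar z(t)=\int_0^1\phi(r)\,z(t+hr)\,\mathrm dr,\qquad t\in[0,T-h).$$

The average of a solution is a solution of the same system. For each $j\geq0$ and $q\in\{2,\infty\}$,

$$h^j\|\bar z^{(j)}\|_q\le C_j\|z\|_q,\qquad h^j\|\bar z^{(j)}\|_\infty\le C_jh^{-1/2}\|z\|_2.\tag{A.4}$$

## Appendix B: Proofs

Unless stated otherwise, we use the coordinates (2) and transform $S$, $Z$ and $p$ accordingly. This only changes constants. For a solution $z$ of either system we write

$$\Phi(z)=p^\top y(0)-J_T(z),$$

where $y$ is formed with the matrix $\mathcal E$ of that system. Then $V_T^*(p)$ is the supremum of $\Phi$ over the admissible solutions.

Under (H1)–(H3), Lemma 3 and (A.3) show that $\Phi$ is continuous and strongly concave on this closed convex subset of $L^2$. It therefore has a unique maximizer, whose $L^2$ norm is at most $C|p|$ because $\Phi(0)=0$.

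### Proof of Proposition 1

Permuting columns in the Kronecker form of $s\mathcal E-\mathcal A$ gives (2) with $M$ nilpotent. By (H1), the pencil has full row rank on the closed right half-plane. Hence $(H,G)$ is stabilizable, and a substitution $v\mapsto v+L\xi$ makes $H$ Hurwitz.

Iterating $\zeta=M\dot\zeta$ in the sense of distributions gives $\zeta=0$. So the consistent initial values are $\{y_f=0\}$.

Consider the Wong-type sequence (cf. [13]) given by $\mathcal X_0=\mathbb R^n$ and $\mathcal X_{k+1}=\mathcal E(\mathcal A^{-1}\mathcal X_k)$, where $\mathcal A^{-1}$ denotes the preimage. By induction, in the two coordinate systems,

$$\mathcal X_k=\{y\mid y_f\in\operatorname{im}M^k\},\qquad \mathcal X_k=\mathbb R^{n_J}\times(\operatorname{im}N^k+\operatorname{im}K).$$

Comparing the limits shows that $\{y_f=0\}=\mathbb R^{n_J}\times\operatorname{im}K$. This is a proper subspace, so $M$ is not void. Comparing the first $k$ at which the limit is reached shows that $\kappa$ is the nilpotency index of $M$.

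If $B_N\ne0$, choose $u_1$ with $N^\omega B_Nu_1\ne0$. Put $x=(0,-N^\omega B_Nu_1)$, with $u=0$ if $\omega\ge1$ and $u=u_1$ if $\omega=0$. Then $\mathcal Ez=0$ and $\mathcal Az\in\mathcal X$, which means $\xi=0$ and $\zeta=0$. ∎

### Proof of Proposition 2

Let $L_i(s)=s\mathcal E_i-\mathcal A_i$. Write the first $n$ columns of $L_2$ in the form (A.2), and put

$$U^{-1}\bigl(L_2(s)-L_1(s)\bigr)=\begin{bmatrix}sD_1-D_2\\ sD_3-D_4\end{bmatrix},\qquad D_i=O(\varepsilon).$$

Define the polynomials

$$\pi(s)=\det(I-s\tilde M),\qquad \Gamma(s)=\operatorname{adj}(I-s\tilde M)\,(sD_3-D_4),$$

which have degree at most $n$. Set

$$f=\pi(\partial)z,\qquad w_f=\Gamma(\partial)z,\qquad w_s(t)=-D_1f(t)+\int_0^te^{\tilde H(t-r)}(D_2-\tilde HD_1)f(r)\,\mathrm dr .$$

Then

$$(\partial-\tilde H)w_s=-(D_1\partial-D_2)f,\qquad (\tilde M\partial-I)w_f=-(D_3\partial-D_4)f .$$

Since $L_1(\partial)f=0$, the function $z^\sharp=f+(W^{-1}w,0)$ with $w=(w_s,w_f)$ satisfies $L_2(\partial)z^\sharp=0$.

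Put $\delta=\varepsilon h^{-\kappa}$. On the circle $|s|=1/h$ we have $\|(I-sM)^{-1}\|\le Ch^{1-\kappa}$, and therefore

$$I-s\tilde M=(I-sM)\bigl(I+O(\delta)\bigr).$$

As $\det(I-sM)=1$, for small $\delta$ this yields $|\pi(s)-1|+\|\Gamma(s)\|\le C\delta$ on the circle. By Cauchy's estimates, the coefficients of $s^j$ in $\pi-1$ and in $\Gamma$ are $O(\delta h^j)$.

Finally, $\|e^{\tilde Ht}\|\le Ce^{-ct}$, so $\|w_s\|_q\le C\varepsilon\|f\|_q$. This proves (3). ∎

### Proof of Lemma 3

By cutting $[0,T)$ into pieces we may assume $T\in[\tau,2\tau]$. If the claim fails, there are solutions $z_k$ of $\varepsilon_k$-perturbations, with $\varepsilon_k\to0$, such that $\|z_k\|_2=1$ and $\limsup J_{T_k}(z_k)\le0$.

Pass to a subsequence with $T_k\to T$. After rescaling time by factors tending to $1$, we may take $T_k=T$.

The functions $\mathcal E_kz_k$ are bounded in $W^{1,2}$. Along a further subsequence, $z_k$ therefore converges weakly to a nominal solution $z$, and $\mathcal Ez_k\to\mathcal Ez$ strongly in $L^2$.

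As $S+\gamma\mathcal E^\top\mathcal E\succ0$, weak lower semicontinuity gives $J_T(z)\le0$. By (H2), $z=0$. But then $J_T(z_k)\ge c-\gamma\|\mathcal Ez_k\|_2^2\to c$, a contradiction. ∎

### Proof of Theorem 4

(i) By homogeneity, let $|p|=1$ and split $p=(p_s,p_f)$.

*Step 1: Every solution $w$ of an $\varepsilon$-perturbation, with $y=\tilde{\mathcal E}w$, satisfies*

$$\|y_f\|_\infty\le C\varepsilon^{1/(2\kappa)}\|w\|_2.\tag{B.1}$$

By (2), $y_f-M\dot y_f=Dw$ with a constant matrix $D=O(\varepsilon)$. Averaging with $h=\varepsilon^{1/\kappa}$ gives

$$\bar y_f=\sum_{j<\kappa}M^jD\bar w^{(j)}.$$

By (A.4), $\|\bar y_f\|_\infty\le C\varepsilon h^{1/2-\kappa}\|w\|_2=Ch^{1/2}\|w\|_2$. Moreover, $|y_f(t)-y_f(t')|\le C|t-t'|^{1/2}\|w\|_2$. So every value of $y_f$ lies within $Ch^{1/2}\|w\|_2$ of a value of $\bar y_f$, and (B.1) follows.

*Step 2: The nominal maximizer $z$ is smooth and has a smooth multiplier.* Split $2Sz=(f_\xi,f_\zeta,f_v)$ and put

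$$\lambda_s(t)=\int_t^Te^{H^\top(r-t)}f_\xi(r)\,\mathrm dr .$$

Nominal solutions are parametrized by arbitrary $\xi(0)$ and $v\in L^2$. Varying these gives

$$\lambda_s(0)=p_s,\qquad f_v+G^\top\lambda_s=0 .$$

By (H3), the $vv$-block of $S$ is positive definite. Thus $v$ is a fixed linear function of $(\xi,\lambda_s)$, and this pair solves a linear differential equation with constant coefficients independent of $T$. Its $L^2$ norm is bounded. Hence each derivative of $z$ and $\lambda_s$ is bounded in $L^2$ and in $L^\infty$, uniformly in $T$.

Put $\lambda_f=-\sum_{j<\kappa}(-M^\top\partial)^jf_\zeta$ and $\lambda=(\lambda_s,\lambda_f)$. Then

$$\mathcal E^\top\dot\lambda+\mathcal A^\top\lambda=-2Sz .$$

For a perturbed solution $w$ with $y=\tilde{\mathcal E}w$, integrating $\partial(\lambda^\top y)$ gives

$$\lambda(0)^\top y(0)-2\langle Sz,w\rangle=\lambda_f(T)^\top y_f(T)+O(\varepsilon)\|w\|_2 .\tag{B.2}$$

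The terminal term is absent if $T=\infty$.

*Step 3: Comparison.* Proposition 2 with $h=1$ yields a perturbed solution $z^\sharp$ with $\|z^\sharp-z\|_2\le C\varepsilon$. By (A.3), $\Phi(z^\sharp)=V_T^*(p)+O(\varepsilon)$. This is the lower bound.

Every perturbed solution has the form $z^\sharp+w$. Since $p-\lambda(0)=(0,p_f-\lambda_f(0))$, we obtain from (B.1), (B.2) and Lemma 3 that

$$\begin{aligned}\Phi(z^\sharp+w)&=\Phi(z^\sharp)+p^\top y(0)-2\langle Sz^\sharp,w\rangle-J_T(w)\\&\le V_T^*(p)+C\varepsilon+C\varepsilon^{1/(2\kappa)}\|w\|_2-c\|w\|_2^2\\&\le V_T^*(p)+C\varepsilon^{1/\kappa}.\end{aligned}$$

(ii) We use the original coordinates. Let $0\ne z_0\in\ker\mathcal E$ satisfy $z_0^\top Sz_0\le0$. Then $p:=-\mathcal Az_0\neq0$, since otherwise the constant solution $z_0$ would violate (H2).

Choose $z_1=(x_1,0)$ with $0\ne x_1\in\ker E$ and $z_0^\top Sz_1\le0$. For small $\theta>0$, the vector $z_\theta=z_0+\theta z_1=(x_\theta,u_\theta)$ satisfies

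$$|x_\theta|\ge c\theta,\qquad z_\theta^\top Sz_\theta\le C\theta^2,\qquad -p^\top\mathcal Az_\theta\ge c .$$

Put $h=c_1\varepsilon\theta$ and $\tilde E=E-h\,\mathcal Az_\theta\,x_\theta^\top/|x_\theta|^2$. For a small constant $c_1$, this is an $\varepsilon$-perturbation. It has the solution $\theta^{-3/2}e^{-t/h}z_\theta$, for which

$$\Phi\ge h\,(c\theta^{-3/2}-C\theta^{-1}).$$

The right-hand side tends to $\infty$ as $\theta\to0$. ∎

### Proof of Proposition 5

Choose $e$ with $M^{\kappa-1}e\ne0$. For a vector $v_0$ and small $h\geq0$, put

$$z_h=\Bigl(-h(I+hH)^{-1}Gv_0,\ \ \sum_{j<\kappa}(-h)^jM^{\kappa-1-j}e,\ \ v_0\Bigr).$$

Then $(\mathcal E+h\mathcal A)z_h=(0,-(-h)^\kappa e)$ and $z_0=(0,M^{\kappa-1}e,v_0)$.

We can arrange that the $x$-part of $z_0$ is nonzero. If $B_N=0$, this is automatic, because $\mathcal Az_0\notin\mathcal X$ while $\operatorname{im}B\subseteq\mathcal X$. Otherwise $v_0=0$ or $v_0=v_1$ works, by Proposition 1.

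Let $x_h$ be the $x$-part of $z_h$. In the original coordinates, put

$$\tilde E=E-(\mathcal E+h\mathcal A)z_h\,x_h^\top/|x_h|^2 .$$

This perturbation has norm $O(h^\kappa)$. It has the solution $\sigma e^{-t/h}z_h$, with initial value $-\sigma h\mathcal Az_h$.

Take $p=(0,-M^{\kappa-1}e)$. For a small fixed $\sigma>0$ the solution is admissible, and $\Phi\ge c\sigma h-C\sigma^2h\ge c'h$. Now let $h$ be a small multiple of $\varepsilon^{1/\kappa}$.

Finally, $V_T^*(p)=0$, since $p\perp\mathcal X$ and $V_T\geq0=V_T(0)$. ∎

### Proof of Corollary 6

Let $|x^0|=1$; the general case follows by homogeneity. On $\mathcal X$, the function $V_\infty$ is a positive definite quadratic form. The optimal solution $z$ for $x^0$ is therefore the maximizer of $\Phi$ for $p=\nabla V_\infty(x^0)$.

With $z^\sharp$ as in Step 3 above, the penalized cost of $z^\sharp$ is at most $V_\infty(x^0)+C\varepsilon$.

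Conversely, suppose that the initial value of a perturbed solution $z^\sharp+w$ has distance $d$ from $x^0$. Then $|(\tilde{\mathcal E}w)(0)|\le d+C\varepsilon$, and (B.2) gives

$$\begin{aligned}J_\infty(z^\sharp+w)&\ge V_\infty(x^0)-C\varepsilon-Cd-C\varepsilon\|w\|_2+c\|w\|_2^2\\&\ge V_\infty(x^0)-C\varepsilon-Cd .\end{aligned}$$

It remains to note that $\varepsilon^{-1}d^2-Cd\ge-C^2\varepsilon/4$. ∎

### Proof of Proposition 9

We combine two operations. All horizons that occur are at least $\tau/2$.

*Step 1: Averaging and correcting.* This operation shortens a horizon $T_1$ to $T_1-h$. Let $z^\circ=\bar z$, and let $z^\sharp$ be the correction of $\bar z$ from Proposition 2. Property (a) is clear.

Since $\varepsilon h^{-\kappa}=h$, estimates (3) and (A.4) give (b). Together with (A.3) they also give

$$\|z^\sharp-\bar z\|_q+|y^\sharp(0)-\bar y(0)|\le Ch\|z\|_q,\qquad q\in\{2,\infty\}.\tag{B.3}$$

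Moreover,

$$\bar y(0)-y(0)=\int_0^1\phi(r)\int_0^{hr}\mathcal A_1z(t)\,\mathrm dt\,\mathrm dr .$$

This yields (c). By the Cauchy–Schwarz inequality it also yields

$$|\bar y(0)-y(0)|^2\le Ch\,\eta^2,\qquad \eta^2:=\int_0^1\phi(r)\int_0^{hr}|z(t)|^2\,\mathrm dt\,\mathrm dr .\tag{B.4}$$

Let $S_+=S+\gamma\mathcal E_1^\top\mathcal E_1$. By (A.1) and Jensen's inequality,

$$\int_0^{T_1-h}\bar z^\top S_+\bar z\le\int_0^1\phi(r)\int_{hr}^{T_1}z^\top S_+z\,\mathrm dt\,\mathrm dr\le\int_0^{T_1}z^\top S_+z-c\eta^2 .$$

On $[0,T_1-h)$ we have $\|\bar y-y\|_2\le h\|\dot y\|_2$. If $T_1<\infty$, we also have $\int_{T_1-h}^{T_1}|y|^2\le Ch\|z\|_2^2$ by (A.3). Hence $\|\bar y\|_2^2\ge\|y\|_2^2-Ch\|z\|_2^2$, and

$$J_{T_1-h}(\bar z)\le J_{T_1}(z)-c\eta^2+Ch\|z\|_2^2 .$$

With (B.3), (B.4) and Lemma 3, this proves (d) for the first operation.

*Step 2: Stretching a nominal solution.* This operation extends a finite horizon $T_1$ to $T_1+\ell$, where $\ell\le1$. For $T_1=\infty$ it is the identity.

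Let $\theta=T_1/(T_1+\ell)$, $z^\circ(t)=z(\theta t)$ and $z^\sharp=z^\circ+(\psi,0,0)$, where

$$\dot\psi=H\psi+(1-\theta)(H\xi^\circ+Gv^\circ),\qquad \psi(0)=0 .$$

Then $z^\sharp$ is a nominal solution with the same initial value as $z$. Since $H$ is Hurwitz and $1-\theta\le C\ell$,

$$\|z^\sharp-z^\circ\|_\infty\le C\ell\min\{\|z\|_2,\|z\|_\infty\},\qquad J_{T_1+\ell}(z^\sharp)\le(1+C\ell)J_{T_1}(z).\tag{B.5}$$

The second inequality uses $\|\psi\|_2\le C\ell\|z\|_2$ and Lemma 3. For $\ell=h$, properties (a)–(d) follow.

*Step 3: Composition.* If $\Sigma_1$ is nominal, stretch first and then apply Step 1. If $\Sigma_2$ is nominal, use the opposite order. In both cases the final horizon is $T$.

Each map $z\mapsto z^\circ$ is defined on all functions and does not increase the $L^\infty$ norm. Each map $z\mapsto z^\sharp$ is bounded in $L^2$ and in $L^\infty$. The identity

$$z^{\sharp\sharp}-z^{\circ\circ}=\bigl(z^{\sharp\sharp}-(z^\sharp)^\circ\bigr)+(z^\sharp-z^\circ)^\circ$$

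therefore gives (b) for the composition. Properties (a), (c) and (d) carry over directly, since stretching does not change the initial value. ∎

### Proof of Theorem 7

Let $h=\varepsilon^{1/(\kappa+1)}$, and let $Z$ contain the ball of radius $r_0$ about the origin. We use the following *rescaling rule*, which holds by convexity. If a solution satisfies $\operatorname{dist}(z(t),Z)\le\delta$ almost everywhere, then $z/(1+\delta/r_0)$ is admissible. Since $J_T\ge0$, rescaling lowers $\Phi$ by at most $C\delta\|z\|_2$.

(ii) Let $z$ be admissible for one of the two systems, with $J_T(z)<\rho$. Then $\|z\|_\infty\le C$. By (a) and (b), $z^\sharp/(1+C_1h)$ is admissible for the other system if $C_1$ is large. By (d), and after enlarging $C_1$, its cost is at most $J_T(z)$. By (c), its initial value is within $Ch$ of that of $z$.

(i) Let $z_*$ and $\tilde z_*$ be the nominal and the perturbed maximizer. Both are bounded in $L^2$.

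Let $z$ be admissible for either system with $\|z\|_2\le C$. Property (d) and Young's inequality give $\Phi(z^\sharp)\ge\Phi(z)-Ch$. Rescaling $z^\sharp$ therefore produces an admissible solution of the other system with

$$\Phi\ge\Phi(z)-Ch-C\|z^\sharp-z^\circ\|_\infty .\tag{B.6}$$

*Step 1: $\|z_*\|_\infty\le C$.* We vary time, as in the regularity theory of autonomous variational problems [17].

Let $0<t<t+\ell<T$ with $\ell\le\min\{1,\tau/2\}$. Cut the interval $[t,t+\ell)$ out of $z_*$ and join the two remaining pieces. The component $\xi$ now jumps at $t$ by

$$\Delta=\xi_*(t+\ell)-\xi_*(t),\qquad |\Delta|\le C\int_t^{t+\ell}|z_*|\le C .$$

Subtract $(e^{H(\cdot-t)}\Delta,0,0)$ after time $t$. This gives a nominal solution on $[0,T-\ell)$, and it changes the joined function by $O(|\Delta|)$ in $L^2$ and in $L^\infty$.

Now stretch by $\ell$. By (B.5), we obtain a solution on $[0,T)$ with the initial value of $z_*$. Its distance from $Z$ is at most $C(|\Delta|+\ell)$, and its cost is at most

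$$J_T(z_*)-\int_t^{t+\ell}z_*^\top Sz_*+C(|\Delta|+\ell).$$

After rescaling, the optimality of $z_*$ yields

$$\int_t^{t+\ell}z_*^\top Sz_*\le C\int_t^{t+\ell}(1+|z_*|).$$

By (A.1) and (A.3), $z_*^\top Sz_*\ge c|z_*|^2-C$. Dividing by $\ell$ and letting $\ell\to0$ gives $|z_*(t)|\le C$ for almost all $t$.

*Step 2: Lower bound.* Apply (B.6) and (b) to $z_*$. We obtain an admissible perturbed solution $b$ with

$$\|b\|_\infty\le C,\qquad \Phi(b)\ge V_T^*(p)-Ch .$$

In particular, $\tilde V_T^*(p)\ge V_T^*(p)-Ch$.

*Step 3: Upper bound.* Put $D=\tilde V_T^*(p)-\Phi(b)\ge0$. The first-order optimality condition at $\tilde z_*$ gives $J_T(\tilde z_*-b)\le D$. Hence $\|\tilde z_*-b\|_2\le C\sqrt D$.

The maps of Proposition 9 are linear. Using the first bound in (b) for $b$ and the second for $\tilde z_*-b$, we get

$$\|\tilde z_*^\sharp-\tilde z_*^\circ\|_\infty\le Ch+C\sqrt{hD}.$$

By (B.6),

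$$\tilde V_T^*(p)-V_T^*(p)\le Ch+C\sqrt{hD}.$$

Step 2 shows that $D\le\tilde V_T^*(p)-V_T^*(p)+Ch$. Thus $D\le Ch+C\sqrt{hD}$, so $D\le Ch$. The assertion follows. ∎

### Proof of Theorem 8

*Step 1: A reference solution.* Write the *unconstrained* infinite-horizon value on $\mathcal X$ as $\xi^\top P\xi$, with $P\succ0$. Let $z_*$ be a nonzero optimal solution. By Step 2 in the proof of Theorem 4, all its derivatives lie in $L^2\cap L^\infty$.

The tails of $z_*$ are optimal, so

$$\xi_*(t)^\top P\xi_*(t)=\int_t^\infty z_*^\top Sz_* .$$

This function is nonincreasing by (H2), and it is not constant. After a time shift and a scaling, it has value $1$ and negative derivative at $t=0$.

Put $a=P\xi_*(0)$. By the Cauchy–Schwarz inequality, there is $\beta\in(0,1)$ with

$$a^\top\xi_*(0)=1,\qquad a^\top\xi_*(t)\le1-\beta\min\{t,1\}\quad(t\ge0).$$

*Step 2: A short pulse.* Choose a smooth function $\chi$ on $[0,\infty)$ which vanishes on $[2,\infty)$, such that $\chi^{(\kappa)}\le0$ everywhere and $\chi^{(\kappa)}<0$ on $[0,1]$.

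With $v_1$ from Proposition 1, let $z_h=(\xi_h,0,v_1\chi(\cdot/h))$ be the nominal solution which vanishes on $[2h,\infty)$. Then $\xi_h^{(j)}=O(h^{1-j})$ for $j\ge0$. Scale $\chi$ so that $|a^\top\xi_h|\le\beta h/4$ for all $h\le1$, and put

$$z=(1+\beta h/2)\,z_*+z_h .$$

*Step 3: The perturbation.* By Proposition 1, there is a linear functional $g^\top z$ which depends only on $x$ and satisfies $g^\top(0,0,v_1)=1$. Choose $e$ with $M^{\kappa-1}e\ne0$, and replace the second equation in (2) by

$$\tfrac{\mathrm d}{\mathrm dt}\bigl(M\zeta+h^{\kappa+1}e\,g^\top z\bigr)=\zeta .\tag{B.7}$$

This is a rank-one perturbation of $E$ alone, of norm $O(h^{\kappa+1})$. Define

$$\pi(s)=1-h^{\kappa+1}\sum_{j=1}^\kappa g^\top(0,M^{j-1}e,0)\,s^j,$$

$$z^\sharp=\pi(\partial)z+\Bigl(0,\ h^{\kappa+1}\sum_{j=1}^\kappa M^{j-1}e\,g^\top z^{(j)},\ 0\Bigr).$$

Then $g^\top z^\sharp=g^\top z$. It follows that $z^\sharp$ solves (B.7) and the first equation in (2). Uniformly in $t$,

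$$\xi^\sharp=\xi+O(h^2),\qquad \zeta^\sharp=h\,\chi^{(\kappa)}(t/h)\,M^{\kappa-1}e+O(h^2).$$

Moreover, $z^\sharp-z_*-z_h=O(h)$ in $L^2$ and in $L^\infty$. As $z_h$ is bounded and supported in $[0,2h]$, we get $J_\infty(z^\sharp)=1+O(h)$.

*Step 4: The constraint.* Choose a vector $d$ with $\chi^{(\kappa)}\,d^\top M^{\kappa-1}e\le-\beta$ on $[0,1]$. Let $Z$ be the intersection of the half-space $\{a^\top\xi+d^\top\zeta\le1\}$ with a centred cube which contains the values of $z^\sharp$ for all small $h$.

Up to $O(h^2)$, the function $a^\top\xi^\sharp+d^\top\zeta^\sharp$ is at most

$$1+\tfrac12\beta h+\tfrac14\beta h-\beta h\quad\text{for }t\le h,$$

$$(1+\tfrac12\beta h)(1-\beta h)+\tfrac14\beta h\quad\text{for }t\ge h .$$

Both bounds equal $1-\beta h/4+O(h^2)$. Hence $z^\sharp$ is admissible for small $h$, and

$$a^\top\xi^\sharp(0)\ge1+\beta h/5 .$$

Every nominal admissible solution has $\zeta=0$, and so $a^\top\xi(0)\le1$. The cost of $z^\sharp$ is bounded uniformly in $T$ and $h$. This proves that the Hausdorff distance is at least $ch$ for all $T$ and all large $\rho$.

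Finally, let $p=((2+L)a,0)$ with $L>0$. For the nominal constrained problem,

$$V_\infty^*(p)\le L+\sup_\xi\,(2a^\top\xi-\xi^\top P\xi)=L+1 .$$

For the perturbed problem and a sufficiently large fixed $L$,

$$\tilde V_\infty^*(p)\ge(2+L)(1+\beta h/5)-1-Ch\ge L+1+h .$$

Taking $h$ to be a small multiple of $\varepsilon^{1/(\kappa+1)}$ completes the proof. ∎
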